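# Stability and Bias of the Zero Attracting PNLMS Algorithm with Weight-Dependent Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing analysis of the zero attracting proportionate NLMS (ZA-PNLMS) algorithm treats the gain matrix as slowly varying and discretizes the input. We analyze the exact recursion. For i.i.d. regressors with a nonsingular correlation matrix, we prove that the weights are bounded in mean square in three cases:

- for sign-symmetric regressors, such as white Gaussian ones, on the whole step-size range $0<\mu<2$, which cannot be enlarged;
- for colored Gaussian regressors, on a range determined by the input covariance alone;
- for any regressor law, on the whole range, if the gain floor is below an explicit threshold of order $1/L$, where $L$ is the filter length.

If the input and noise also have densities bounded below on compact sets, and the noise has a third moment, the mean converges geometrically. For a generic system, we expand its limit for weak attraction and low noise. The expansion corrects the known formula and contains a bias proportional to the noise variance, present even without a zero attractor. We also prove boundedness for persistently exciting dependent regressors, including tapped delay lines, when the floor is sufficiently small.

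## I. Introduction

Echo paths and multipath channels often have long impulse responses in which only a few taps are active. The proportionate NLMS (PNLMS) algorithm [1] exploits this by giving each tap a gain proportional to its current magnitude, with a floor that keeps small taps adapting. Zero attracting filters [2] instead add an $l_1$ penalty that pulls the taps towards zero. Das and Chakraborty [3] combined the two ideas in the ZA-PNLMS algorithm. Their main theorem states that the mean weight vector is stable for $0<\mu<2$ and converges with a bias proportional to the attractor strength $\rho$.

Besides the usual independence assumption, that analysis uses three approximations. It equates successive gain matrices, factors the gains out of expectations, and restricts the transformed input to finitely many directions as in [4]. Slowly varying or decoupled gains remain standard assumptions in later work on proportionate filters [5], [6]. The rigorous variable-metric theory of Yukawa and Yamada [7] assumes that the fluctuations of the metric are small. These fluctuations matter, since Rupp [8] showed that proportionate updates can be unstable for worst-case data. General results on the steady state of stochastic approximation [9], [10] assume strong convexity or a contractive mean operator, which is not available here.

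In this paper, we remove all three approximations. The main observation is that the PNLMS gains are ordered in the same way as the weight magnitudes. Chebyshev's sum inequality turns this into a mean-square contraction at large weights, however fast the gains move. For i.i.d. regressors, Theorem 1 then gives boundedness under any of three explicit conditions. Under density and moment assumptions, it also gives geometric convergence and, for generic systems, an expansion of the limiting mean with a proved remainder. For white input, the coefficient of $\rho$ differs from that in [3], and a noise-induced term appears that is absent there. Theorem 2 proves boundedness without the independence assumption, for a small floor. We do not prove the claim of [3] for every input, and Section IV states what is left uncovered.

## II. The ZA-PNLMS Algorithm

Let $x(n)\in\mathbb R^L$ be the regressor and $d(n)=w_{opt}^Tx(n)+v(n)$ the desired response. From a deterministic $w(0)$, the algorithm of [3] computes

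$$w(n+1)=w(n)+\frac{\mu\,G(w(n))\,x(n)\,[d(n)-w^T(n)x(n)]}{x^T(n)G(w(n))x(n)+\delta_P}-\rho\,\mathrm{sgn}(w(n)).\tag{1}$$

Here $G(w)=\mathrm{diag}(g_1,\dots,g_L)$, where

$$\tau=\rho_g\max(\delta,\|w\|_\infty),\qquad \gamma_i=\max(\tau,|w_i|),\qquad S=\sum_i\gamma_i,\qquad g_i=\gamma_i/S.$$

We take $\delta,\delta_P>0$, $0<\rho_g\le1$ and $\rho\ge0$. Except in Section IV, $0<\mu<2$. The choice $\rho=0$ gives the PNLMS algorithm.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|h\|_M^2=h^TMh$. Unless stated otherwise, constants $C$ may depend on $L,\mu,\rho_g,\delta,\delta_P,w_{opt}$ and the laws of the input and normalized noise, but not on $\rho$, the noise level, or the current weights and regressor.

Define
$$D=x^TG(w)x+\delta_P,\qquad k=G(w)x/D,\qquad A(w,x)=I-\mu kx^T,$$
and let $u=w-w_{opt}$. With a prime denoting the next iterate, (1) becomes

$$w'=Aw+\mu k(x^Tw_{opt}+v)-\rho\,\mathrm{sgn}(w),\qquad u'=Au+\mu kv-\rho\,\mathrm{sgn}(w).\tag{2}$$

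Put $\kappa=\rho_g^{-1/2}$. Then $g_i\ge\rho_g/L$ and $g_i/g_j\le\kappa^2$. The matrix $G^{-1/2}kx^TG^{1/2}$ is symmetric with spectrum in $[0,1)$, so

$$\|A\|\le\kappa,\qquad\|kx^T\|\le\kappa,\qquad\|k\|\le\frac1{2\sqrt{\delta_P}}.\tag{3}$$

Expanding the square gives, for every vector $h$,

$$\|Ah\|^2_{G^{-1}}\le\|h\|^2_{G^{-1}}-\mu(2-\mu)(x^Th)^2/D.\tag{4}$$

Since $x_l^2/D\le1/g_l$, the derivatives of $k$ and $kx^T$ with respect to $g$, of any fixed order, are bounded uniformly in $x$. Also, $\|g(w)-g(\hat w)\|_1\le2\|\gamma(w)-\gamma(\hat w)\|_1/S(w)$ and $S\ge L\tau$. Therefore

$$\|A(w,x)-A(\hat w,x)\|+\|k(w,x)-k(\hat w,x)\|\le\frac{C\|w-\hat w\|}{\max(\delta,\|w\|_\infty)}.\tag{5}$$

By (3) and (5), the maps $w\mapsto A(w,x)w$ and $u\mapsto A(w_{opt}+u,x)u$ are globally Lipschitz, uniformly in $x$.

## III. Convergence Analysis of the ZA-PNLMS Algorithm

Sections III-A to III-C use the independence model A1. Assumption A2 is needed only where stated.

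**A1.** The $x(n)$ are i.i.d., and $R=E[xx^T]$ is finite and nonsingular. The noise is $v(n)=\sigma v_0(n)$ with $\sigma>0$. The $v_0(n)$ are i.i.d., have zero mean and unit variance, and are independent of the regressors.

**A2.** Both $x$ and $v_0$ have densities bounded away from zero on compact sets, and $E|v_0|^3<\infty$.

Let $\hat x=x/(\|x\|_\infty^2+\delta_P)^{1/2}$ and $\beta=\lambda_{\min}(E[\hat x\hat x^T])>0$. Since $\sum_i g_i=1$,

$$E[(x^Th)^2/D]\ge\beta\|h\|^2.\tag{6}$$

Define further
$$r=\max_iR_{ii},\qquad \ell=\min_{\|h\|=1}E|x^Th|>0,\qquad \chi=\frac{\max_i(R^2)_{ii}}{\lambda_{\min}(R)\min_iR_{ii}}\ge1.$$
If $R$ has constant diagonal, $\chi$ is at most its condition number. We consider three alternative conditions.

**(a)** The law of $x$ is *sign-symmetric*, meaning invariant under a change of sign of any one entry, and $0<\mu<2$.

**(b)** The regressor $x$ is zero-mean Gaussian, and $0<\mu<2/\chi$.

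**(c)** The law of $x$ is arbitrary, $0<\mu<2$, and
$$L\rho_g\le\frac{2-\mu}{8}\,\ell\,\sqrt{\frac{\delta_P}{r(r+\delta_P)}}.$$

Conditions (a) and (b) place no restriction on $L$ or $\rho_g$. None of the three restricts $\rho$ or $w_{opt}$.

### A. An Ordering Property of the Gain Matrix

Chebyshev's sum inequality [11] states that, for weights $c_i\ge0$ and similarly ordered sequences $f_i,h_i$,
$$\Big(\sum c_if_i\Big)\Big(\sum c_ih_i\Big)\le\Big(\sum c_i\Big)\Big(\sum c_if_ih_i\Big).$$
It is reversed for oppositely ordered sequences. For fixed $w$, each of
$$g_i,\qquad w_i^2/g_i,\qquad w_i^2/g_i^2$$
is a nondecreasing function of $|w_i|$. The corresponding statement for the error $u$ is false in general, so we estimate $Aw$ rather than $Au$.

**Lemma 1.** *Assume A1 and one of (a), (b), (c). There are a norm $\|\cdot\|_*$ and constants $\theta<1$, $C_0\geq 0$ such that, for all $w$,*
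$$\big(E\|A(w,x)w\|_*^2\big)^{1/2}\le\theta\|w\|_*+C_0.\tag{7}$$

*Proof.* We begin with an identity. Let $\xi$ be sign-symmetric, let $a_i>0$, and fix a vector $y$. Put
$$D=\sum a_i\xi_i^2+\delta_P,\qquad q_i=a_i\xi_i^2/D,\qquad z_i=y_i^2/a_i.$$
Averaging over the signs of $\xi$ gives

$$E\big\|y-\mu\,\mathrm{diag}(a)\,\xi\xi^Ty/D\big\|^2=\|y\|^2-2\mu P+\mu^2N,\tag{8}$$

where
$$P=E\sum_jq_ja_jz_j,\qquad N=E\Big[\Big(\sum_iq_ia_i\Big)\Big(\sum_jq_jz_j\Big)\Big].$$
Since $\sum q_i\le1$, we have
$$P':=E\Big[\Big(\sum_iq_i\Big)\Big(\sum_jq_ja_jz_j\Big)\Big]\le P.$$

*Case (a).* Take $\xi=x$, $a=g$ and $y=w$. The sequences $a_i$ and $z_i$ are similarly ordered. Chebyshev's inequality with the random weights $q_i$ gives $N\le P'\le P$. By (6), $Eq_i\ge\beta\rho_g/L$. Hence

$$E\|Aw\|^2\le(1-c_o)\|w\|^2,\qquad c_o=\mu(2-\mu)\beta\rho_g/L.\tag{9}$$

*Case (b).* Write $R^{1/2}GR^{1/2}=O\,\mathrm{diag}(a)\,O^T$ with $O$ orthogonal. Take $\xi=O^TR^{-1/2}x$, which is standard Gaussian, and $y=O^TR^{1/2}w$, with $w\neq0$. The left side of (8) is then $E\|Aw\|_R^2$.

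We use the formula $D^{-2}=\int_0^\infty te^{-tD}dt$, a standard device in Gaussian NLMS analysis (cf. [12]). Set
$$b_i=\frac{a_i}{1+2ta_i},\qquad Z=e^{-t\delta_P}\prod_l(1+2ta_l)^{-1/2}.$$
Then $E[q_iq_j]=(1+2\cdot\mathbf 1_{i=j})\int_0^\infty tZb_ib_j\,dt$, and so

$$N=\int_0^\infty tZ\Big[\Big(\sum b_ia_i\Big)\Big(\sum b_jz_j\Big)+2\sum b_j^2a_jz_j\Big]dt,$$
$$P'=\int_0^\infty tZ\Big[\Big(\sum b_i\Big)\Big(\sum b_ja_jz_j\Big)+2\sum b_j^2a_jz_j\Big]dt.$$

As $a_i$ increases, $b_i/a_i$ decreases and $b_i$ increases. Chebyshev's inequality, first with weights $a_i$ and then with weights $z_j$, gives

$$\frac{\sum b_ia_i}{\sum b_i}\le\frac{\sum a_i^2}{\sum a_i}=\frac{\mathrm{Tr}(GRGR)}{\mathrm{Tr}(GR)},\qquad \frac{\sum b_jz_j}{\sum b_ja_jz_j}\le\frac{\sum z_j}{\sum a_jz_j}=\frac{w^TG^{-1}w}{w^TRw}.\tag{10}$$

Now $\mathrm{Tr}(GR)\ge\min_iR_{ii}$, and
$$\mathrm{Tr}(GRGR)=\sum_{i,j}g_ig_jR_{ij}^2\le\sum_ig_i^2(R^2)_{ii}.$$
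Apply Chebyshev's inequality once more, with weights $g_i^2$, to the oppositely ordered sequences $w_i^2/g_i^2$ and $1/g_i$. This gives
$$\Big(\sum g_i^2\Big)\,w^TG^{-1}w\le\|w\|^2.$$
The product of the two bounds in (10) is therefore at most $\chi$. As $\chi\ge1$, we obtain $N\le\chi P'\le\chi P$, and thus
$$E\|Aw\|_R^2\le\|w\|_R^2-\mu(2-\chi\mu)P.$$
Finally, the Cauchy–Schwarz inequality gives
$$Eq_j\ge\frac{a_j(E|\xi_j|)^2}{ED}\ge\frac{2\lambda_{\min}(R)\rho_g}{\pi L(r+\delta_P)}.$$
So $P$ is at least a fixed positive multiple of $\|w\|_R^2$, and (7) holds for the norm $\|\cdot\|_R$.

*Case (c).* We use the $l_1$ norm and the quadratic majorization familiar from iteratively reweighted least squares [13]. By (3), the region $\|w\|_\infty<\delta$ is covered by $C_0$. Assume $\|w\|_\infty\ge\delta$, and put
$$m=\|w\|_1,\qquad y=x^Tw,\qquad h=\frac{\mu y}{SD},\qquad \nu=1-\frac\mu2.$$
Then $(Aw)_i=w_i-h\gamma_ix_i$. If $|w_i|\ge\tau$, the inequality $|t|\le(t^2+w_i^2)/(2|w_i|)$ gives
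$$|(Aw)_i|\le|w_i|-hw_ix_i+h^2\gamma_ix_i^2/2.$$
If $|w_i|<\tau$, then
$$|(Aw)_i|\le|w_i|+\tau|hx_i|\le|w_i|-hw_ix_i+2\tau|hx_i|.$$
Sum over $i$, using $\sum\gamma_ix_i^2\le SD$ and $2\tau\|x\|_1|y|\le\nu y^2/2+2\tau^2\|x\|_1^2/\nu$. We obtain

$$\|Aw\|_1\le m-X+Y,\qquad X=\frac{\mu\nu y^2}{2SD},\qquad Y=\frac{2\mu\tau^2\|x\|_1^2}{\nu SD}.$$

Since $\ell^2\le r$, condition (c) implies $L\rho_g\le\nu/4$. Together with $\|x\|_1^2\le LSD/\tau$, this gives $Y\le2\mu L\tau/\nu\le m$. Hence
$$\|Aw\|_1^2\le(m+Y)(m+Y-X)\le m^2+m(3Y-X).$$
Moreover,
$$EX\ge\frac{\mu\nu\ell^2\|w\|^2}{2S(r+\delta_P)},\qquad EY\le\frac{2\mu\rho_g^2L^2r\|w\|^2}{\nu S\delta_P},$$
where the first bound uses $E[y^2/D]\ge(E|y|)^2/ED$. Under (c), $3EY$ is at most three quarters of this lower bound for $EX$. Since $S\le m+L\tau\le2m$ and $\|w\|^2\ge m^2/L$,
$$E\|Aw\|_1^2\le\Big(1-\frac{\mu\nu\ell^2}{16L(r+\delta_P)}\Big)\|w\|_1^2.\qquad\blacksquare$$

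### B. The Noise-Free Recursion

Lemma 1 controls large weights. To locate the steady state, we must also show that the noise-free error contracts from every starting point.

A subscript $o$ denotes evaluation at $w_{opt}$, and $\|u\|_o=\|u\|_{G_o^{-1}}$. By (4) and (6),

$$\|A_ou\|_o\le\|u\|_o,\qquad E\|A_ou\|_o^2\le(1-c_o)\|u\|_o^2,\tag{11}$$

with $c_o$ as in (9). Let $\psi(u)=\min(\|u\|^2,\|u\|^3)$, and define
$$h(0)=u,\qquad h(n+1)=A(w_{opt}+h(n),x(n))\,h(n).$$

**Lemma 2.** *Assume A1, A2 and (7). Then $\sup_{u\ne0}E\psi(h(n))/\psi(u)\to0$ as $n\to\infty$.*

*Proof.* *Large errors.* By (3) and (7), $(E\|h(1)\|_*^2)^{1/2}\le\theta\|u\|_*+C$. Hence there are $M\ge1$ and $\eta<1$ with
$$E\|h(1)\|_*^2\le\eta\|u\|_*^2\qquad\text{for }\|u\|>M.$$
The same estimate shows that $\alpha_n=\sup_{\|u\|\le M}E\psi(h(n))$ is bounded. For $\|u\|>M$, let $T$ be the first time that $\|h(n)\|\le M$. Iteration gives
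$$E[\|h(n)\|^2;\,T\ge n]\le C\eta^n\|u\|^2.$$

*Small errors.* By (11), $E\|A_ou\|_o^3\le(1-c_o)\|u\|_o^3$. By (5), $\|A-A_o\|\le C\|u\|$. Increasing $\eta<1$ if necessary, we find $0<r_0\le1/\kappa$ with
$$E\|h(1)\|_o^3\le\eta\|u\|_o^3\qquad\text{for }\|u\|\le r_0.$$
For such $u$, let $T$ be the first time that $\|h(n)\|>r_0$. Then
$$E[\|h(n)\|^3;\,T\ge n]\le C\eta^n\|u\|^3,$$
and $\|h(T)\|\le\kappa r_0\le M$ when $T$ is finite.

In both regions, Markov's inequality and the Markov property give

$$\Pr(T=j)\le C\eta^j\psi(u),\qquad E\psi(h(n))\le C\eta^n\psi(u)+\sum_{j=1}^n\Pr(T=j)\,\alpha_{n-j}.\tag{12}$$

Let $\alpha=\limsup\alpha_n$ and $s(t)=\limsup_n\sup_{\|u\|\le t}E\psi(h(n))$. The probabilities in (12) sum to at most one and have geometric tails. Therefore $s(t)\le\alpha$ for every finite $t$, and $s(r_1)\le\alpha/2$ for some sufficiently small $r_1\in(0,r_0]$.

*Intermediate errors.* For $u\ne0$, let $x^*=tG^{-1}u$, where $G=G(w_{opt}+u)$ and $t^2u^TG^{-1}u=\delta_P$. Direct substitution gives
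$$A(w_{opt}+u,x^*)u=(1-\mu/2)u,\qquad\|x^*\|^2\le\delta_PL/\rho_g.$$
The matrix $A$ is uniformly continuous in $(g,x)$ on the relevant compact set. So $\|h(1)\|\le(1-\mu/4)\|u\|$ whenever $x$ lies in a ball of fixed radius about $x^*$. By A2, this has probability at least some $p_0>0$, uniformly in $u$.

Choose $m$ with $(1-\mu/4)^mM\le r_1$, and put $p=p_0^m$. Starting from $\|u\|\le M$, we have $\|h(m)\|\le r_1$ with probability at least $p$, and $\|h(m)\|\le\kappa^mM$ always. Thus
$$\alpha\le p\,s(r_1)+(1-p)\,s(\kappa^mM)\le(1-p/2)\alpha,$$
which forces $\alpha=0$.

The claim now follows from (12) for large and small $u$. For $r_0<\|u\|\le M$, it follows from $\alpha_n\to0$. $\blacksquare$

### C. Convergence of the ZA-PNLMS Algorithm in Mean

Call $w_{opt}$ *regular* if its largest magnitude exceeds $\delta$ and is attained by only one tap, and no tap has magnitude exactly $\tau(w_{opt})$. Zero taps are allowed. Near a regular $w_{opt}$, the gains are smooth, and hence so is
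$$B(w)=E[kx^T].$$
Let $B_j=\partial B/\partial w_j$ at $w_{opt}$. The matrix $B_o=G_oE[xx^T/D_o]$ is invertible by (6).

By (11), the map $Q\mapsto E[A_oQA_o^T]$ on symmetric matrices has spectral radius below one. The equation

$$\Sigma=E[A_o\Sigma A_o^T]+\mu^2E[k_ok_o^T]\tag{13}$$

therefore has a unique symmetric solution. With $e_j$ the coordinate vectors, define
$$b=B_o^{-1}\sum_jB_j\Sigma e_j.$$

**Theorem 1.** *Assume A1 and one of (a), (b), (c).*

*(i) For every $w_{opt}$, $\rho$ and $\sigma$,*
$$\big(E\|w(n)\|^2\big)^{1/2}\le C\big(\theta^n\|w(0)\|+1+\rho+\sigma\big).$$

*(ii) If A2 also holds, (1) has a unique stationary law. Let $w(\infty)$ have this law. For every measurable $\varphi$ of at most quadratic growth, $E\varphi(w(n))\to E\varphi(w(\infty))$ geometrically fast. In particular, $Ew(n)$ converges geometrically to a limit $\bar w$ that does not depend on $w(0)$. For $\rho+\sigma\le1$,*
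$$E\|w(\infty)-w_{opt}\|^2\le C(\rho+\sigma)^2.$$

*(iii) If A2 holds, $w_{opt}$ is regular and $\rho+\sigma\le1$, then*

$$\Big\|\bar w-w_{opt}+\frac\rho\mu B_o^{-1}E\,\mathrm{sgn}(w(\infty))+\sigma^2b\Big\|\le C(\rho^2+\rho\sigma+\sigma^3).\tag{14}$$

The step size is fixed in (14) and need not be small. Part (ii) also covers the transformed weights $G^{-1/2}(w)w$ considered in [3]. Its geometric rate may depend on $\rho$ and $\sigma$.

*Proof.* *(i)* Equations (2), (3), (7) and Minkowski's inequality give

$$\big(E[\|w'\|_*^2\mid w]\big)^{1/2}\le\theta\|w\|_*+C(1+\rho+\sigma).\tag{15}$$

Take $L^2$ norms and iterate.

*(ii)* We use Harris' theorem in the form of [14, Theorems 1.2 and 3.2]. Suppose a Markov chain has a function $V\ge0$ with $E[V(w')\mid w]\le\theta'V(w)+K$, where $\theta'<1$. Suppose also that, on each sublevel set of $V$, the transition laws dominate a common nonzero measure. Then there is a unique stationary law, $V$ is integrable under it, and expectations of functions bounded by $1+V$ converge geometrically.

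By (15), the first hypothesis holds for $V=\|w\|_*^2$. For the second, restrict $w$ to a ball and write
$$w'=c+tGx,\qquad c=w-\rho\,\mathrm{sgn}(w),\qquad t=\mu(v-x^Tu)/D.$$
The joint density of $(x,t)$ is $f_x(x)(D/\mu)f_v(tD/\mu+x^Tu)$. If $1\le t\le2$ and $\|w'\|\le1$, then $x$ lies in a fixed bounded set. By A2, the density is bounded below there, uniformly in $w$. For fixed $t\in[1,2]$, the map $x\mapsto c+tGx$ has Jacobian determinant at most $2^L$. The law of $w'$ therefore dominates a fixed multiple of Lebesgue measure on the unit ball, and Harris' theorem applies.

Put $\varepsilon=\rho+\sigma\le1$. By Lemma 2, choose $n_0$ such that $E\psi(h(n_0))\le\psi(u)/16$ for all $u$. Start $h$ at $u(0)$ and drive it with the same regressors as (1). The Lipschitz property following (5) gives
$$\|u(n_0)-h(n_0)\|\le C\sum_{j<n_0}(\rho+|v(j)|).$$
Since $\psi(y+z)\le8\psi(y)+8\psi(z)$,
$$E\psi(u(n_0))\le\tfrac12E\psi(u(0))+C\varepsilon^3.$$
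From now on, let $u$ have the stationary law. Then $E\psi(u)$ is finite and the two expectations above are equal. Using also $\|u\|^2\le\varepsilon^2+\psi(u)/\varepsilon$, we obtain

$$E\psi(u)\le C\varepsilon^3,\qquad E\|u\|^2\le C\varepsilon^2.\tag{16}$$

*(iii)* We expand the stationary moment equations, in the spirit of [9]. Write $u'=A_ou+\mu k_ov+\Delta$. By (3) and (5),
$$\|\Delta\|\le C\min(1,\|u\|)(\|u\|+|v|)+\rho\sqrt L.$$
As $v$ is independent of $u$, (16) yields

$$E\|\Delta\|^2\le C(\varepsilon^3+\rho^2),\qquad E[\|\Delta\|(\|u\|+|v|)]\le C(\varepsilon^3+\rho\varepsilon).\tag{17}$$

By stationarity, $Q=E[uu^T]$ satisfies
$$Q=E[A_oQA_o^T]+\mu^2\sigma^2E[k_ok_o^T]+O(\varepsilon^3+\rho\varepsilon).$$
Comparison with (13) gives $Q=\sigma^2\Sigma+O(\varepsilon^3+\rho\varepsilon)$.

Taking means in (2) gives the exact identity
$$\mu E[B(w)u]=-\rho E\,\mathrm{sgn}(w).$$
The function $B$ is bounded and is smooth near $w_{opt}$. So, for all $u$,
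$$B(w)u=B_ou+\sum_ju_jB_ju+O(\psi(u)).$$
It follows from (16) that
$$B_oEu+\sum_jB_jQe_j=-\frac\rho\mu E\,\mathrm{sgn}(w)+O(\varepsilon^3).$$
Substitute the expansion of $Q$, and note that $\varepsilon^3+\rho\varepsilon\le C(\rho^2+\rho\sigma+\sigma^3)$. This proves (14). $\blacksquare$

For white input, the limit can be given tap by tap. Let
$$p_i(w)=E[g_ix_i^2/D].$$
For an active tap of a regular system, let $c_i=\partial\log p_i/\partial|w_i|$ at $w_{opt}$.

**Corollary 1.** *Assume A1, A2 and (a). Every inactive tap has $\bar w_i=0$ exactly. If $w_{opt}$ is regular and $\rho+\sigma\le1$, every active tap satisfies*

$$\bar w_i=w_{opt,i}-\mathrm{sgn}(w_{opt,i})\Big[\frac{\rho}{\mu\,p_i(w_{opt})}+\sigma^2\Sigma_{ii}c_i\Big]+O(\rho^2+\rho\sigma+\sigma^3).\tag{18}$$

*Here $\Sigma_{ii}>0$. If tap $i$ is below the floor $\tau(w_{opt})$, then $c_i=0$. If tap $i$ and at least one other tap are above the floor, then $c_i>0$.*

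*Proof.* Let $F$ change the sign of one coordinate. If that coordinate is inactive, replacing $(w,x)$ by $(Fw,Fx)$ in (1) replaces $w'$ by $Fw'$. By uniqueness, the stationary law is invariant under $F$. This proves the first assertion.

For any such $F$, active or not, $A_o(Fx)=FA_o(x)F$ and $k_o(Fx)=Fk_o(x)$. Hence $F\Sigma F$ also solves (13), so $\Sigma$ is diagonal. Sign symmetry also gives $B(w)=\mathrm{diag}(p_i(w))$. Thus $b_i=\mathrm{sgn}(w_{opt,i})\Sigma_{ii}c_i$ for an active tap, and $\Sigma_{ii}\ge\mu^2Ek_{o,i}^2>0$.

By (16) and Markov's inequality, an active tap has $E\,\mathrm{sgn}(w_i(\infty))=\mathrm{sgn}(w_{opt,i})+O(\varepsilon^3)$. Now (18) follows from (14).

For the sign of $c_i$, write
$$p_i=E\left[\frac{x_i^2}{\sum_j(\gamma_j/\gamma_i)(x_j^2+\delta_P)}\right].$$
Below the floor, this is locally independent of $w_i$. Above the floor, each ratio $\gamma_j/\gamma_i$ is locally nonincreasing in $|w_i|$, even when $i$ is the largest tap. Its derivative is strictly negative if $j\ne i$ is also above the floor. $\blacksquare$

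The corresponding formula in [3] gives the bias as $\rho/(\mu\bar g_i)$, where $\bar g_i$ is the mean steady-state gain. Equation (18) changes it in two ways. First, $p_i$ takes the place of the gain. Second, there is a term of order $\sigma^2$, because a tap that fluctuates away from zero receives a larger gain and is corrected faster. In particular, in the setting of Corollary 1 with a regular system having two taps above the floor, *the plain PNLMS algorithm is biased towards zero* at all sufficiently low noise levels.

For colored input, (14) becomes explicit when the attractor is weak relative to the noise.

**Corollary 2.** *In Theorem 1(iii), let $v_0$ be symmetric. As $\sigma\to0$ and $\rho/\sigma\to0$,*
$$\bar w=w_{opt}-\frac\rho\mu B_o^{-1}\mathrm{sgn}(w_{opt})-\sigma^2b+o(\rho+\sigma^2).$$

*Proof.* The signs of the active taps are handled by (16), as above. It remains to show that $E\,\mathrm{sgn}(w_i(\infty))\to0$ for an inactive tap.

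Let $U(0)=0$ and $U(n+1)=A_oU(n)+\mu k_ov_0(n)$, driven by the same data as the stationary $u(n)$. By (11), $U(n)$ converges in law to the $L^2$-convergent series
$$U=\mu\sum_{j\ge0}A_o(x(0))\cdots A_o(x(j-1))\,k_o(x(j))\,v_0(j).$$
This vector is symmetric. Its coordinates have no atoms, because $v_0(0)$ has a density and every entry of $k_o(x(0))$ is nonzero almost surely.

By (11), (17) and Minkowski's inequality,
$$\limsup_n\big(E\|u(n)-\sigma U(n)\|^2\big)^{1/2}\le C(\varepsilon^{3/2}+\rho)=o(\sigma).$$
So $u(\infty)/\sigma\to U$ in law, and $E\,\mathrm{sgn}(w_i(\infty))\to E\,\mathrm{sgn}(U_i)=0$. $\blacksquare$

### D. Stability without the Independence Assumption

We now drop A1 and A2 and use a conditional excitation condition of the type introduced by Guo [15]. Let $\mathcal F_n$ be generated by the regressors and noise before time $n$.

**Theorem 2.** *Let $0<\mu<2$ and $\sup_nEv^2(n)<\infty$. Suppose that, for some integer $T\geq1$, some $\beta_T>0$ and all $n$,*
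$$E\Big[\sum_{j=n}^{n+T-1}\hat x(j)\hat x^T(j)\,\Big|\,\mathcal F_n\Big]\succeq\beta_TI\quad\text{almost surely}.$$
*If*
$$(1+L\rho_g)^T<1+\frac{\mu(2-\mu)\beta_T}{4LT^2},\tag{19}$$
*then $\sup_nE\|w(n)\|^2<\infty$ for every $w_{opt}$, $w(0)$ and $\rho$.*

*Proof.* In this proof, constants may depend on $\rho$, $T$ and the noise bound. Fix $n$, and write $x_j=x(n+j)$. Let $h_0=w(n)$ and $h_{j+1}=A(h_j,x_j)h_j$. Put
$$a_j=\|h_j\|_1,\qquad m_j=\max(\delta,a_j),\qquad t_j=(x_j^Th_j)^2/D(h_j,x_j).$$

Since $\sum g_i=1$, every vector satisfies $\|h\|_1\le\|h\|_{G^{-1}}$. For $G=G(h_j)$, we also have $\|h_j\|_{G^{-1}}^2\le Sa_j\le a_j^2+L\rho_gm_j^2$. Thus (4) gives
$$a_{j+1}^2\le a_j^2+L\rho_gm_j^2-\mu(2-\mu)t_j.$$
In particular, $m_{j+1}^2\le(1+L\rho_g)m_j^2$. Summing,

$$a_T^2\le a_0^2+[(1+L\rho_g)^T-1](a_0^2+\delta^2)-\mu(2-\mu)\sum_{j<T}t_j.\tag{20}$$

From $\|Gx\|_1\le\sqrt D$, we get $\|h_{j+1}-h_j\|_1\le\mu\sqrt{t_j}$. Also $|\hat x_j^Th_j|\le\sqrt{t_j}$ and $\|\hat x_j\|_\infty\le1$. Hence $|\hat x_j^Th_0|\le2\sum_{i<T}\sqrt{t_i}$ for $j<T$, and
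$$\sum_{j<T}(\hat x_j^Th_0)^2\le4T^2\sum_{j<T}t_j.$$
The excitation condition now gives $E[\sum_{j<T}t_j\mid\mathcal F_n]\ge\beta_Ta_0^2/(4LT^2)$. By (19) and (20), there is $\theta<1$ with $E[a_T^2\mid\mathcal F_n]\le\theta^2a_0^2+C$.

Finally, (2), (3) and the Lipschitz property give $\|w(n+T)-h_T\|_1\le C\sum_{j<T}(1+|v(n+j)|)$. Therefore
$$\big(E\|w(n+T)\|_1^2\big)^{1/2}\le\theta\big(E\|w(n)\|_1^2\big)^{1/2}+C.$$
The first $T$ iterates have finite second moments by (2) and (3), so iteration completes the proof. $\blacksquare$

Consider, for example, a tapped delay line fed by a stationary $m$-dependent signal, such as FIR-filtered i.i.d. noise. Let $R$ be nonsingular and the observation noise independent of the input. With $T=L+m$, the last regressor of each window is independent of $\mathcal F_n$, so one may take $\beta_T=\beta$. Every $\mu\in(0,2)$ is then stable for a sufficiently small floor.

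## IV. Numerical Examples

The following examples are evaluated in closed form.

*The constant 2 is sharp in Theorem 1(i) under (a).* Let $\mu>2$, and let $x$ be uniform on the $2L$ points $\pm ae_i$. The matrix $A$ multiplies one coordinate of $u$ by $1-\mu g_ia^2/(g_ia^2+\delta_P)$. Since $g_i\ge\rho_g/L$, for large $a$ this factor has modulus at least $1+c$, for some $c>0$. Hence
$$\big(E\|u(n+1)\|^2\big)^{1/2}\ge(1+2c/L)^{1/2}\big(E\|u(n)\|^2\big)^{1/2}-\rho\sqrt L.$$
The mean-square error diverges whenever the initial error is large enough.

*The correction to the bias can be large.* Take white Gaussian input, $L=2$, $w_{opt}=(0.9,0.1)^T$, $\rho_g=0.01$ and $\delta=0.001$. Then $g=(0.9,0.1)$ at $w_{opt}$. As $\delta_P\to0$, an angular integration gives $p_i\to\sqrt{g_i}/(\sqrt{g_1}+\sqrt{g_2})$, that is, $p\to(0.75,0.25)$. The attractor term in (18) for the smaller tap thus tends to $4\rho/\mu$. The formula of [3] gives $10\rho/\mu$.

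*Colored input.* Let the i.i.d. Gaussian regressors have a tridiagonal Toeplitz covariance with entries $1$ and $0.2$. Then $\chi\le1.08/0.6=1.8$, so (b) covers $\mu<1.11$ for every $L$ and $\rho_g$. The guarantee weakens under strong correlation. For $R_{ij}=0.9^{|i-j|}$, the analogous estimate is $\chi\le181$, which gives only $\mu<0.011$.

The floors allowed by (c), and especially by (19), are smaller than those commonly used. Theorem 1 does not cover regressors that are not sign-symmetric when (b) and (c) both fail. For dependent regressors, we have proved boundedness but not convergence of the mean.
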